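# HISTORY-CONDITIONAL CONFORMAL BANDS FOR LATENT TREATMENT EFFECTS AND THEIR OPTIMAL WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prediction band for a new subject's latent treatment-effect curve can be valid on average over histories, or valid given the history actually observed. Recovery-set conformal bands give the first guarantee. We show that the same recovery visits give the second, and we determine its cost. The model has Gaussian innovations of unknown variance and an arbitrary random-effect law. Subtracting the new subject's history from each calibration subject's least-squares criterion produces an exactly weighted, noisy draw from the new subject's posterior. A weighted rank then gives finite-sample simultaneous coverage at every history, including adaptively collected and stopped histories.

For long histories, the optimal width of a conditionally valid band is of order

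$$h^{-1/2}+\{r\log(1+m^{2/d}/r)\}^{-1/2}.$$

Here $h$ and $r$ measure history and recovery information, $m$ is the number of calibration subjects, and $d$ is the rank of the random effects. The upper and lower bounds match uniformly in $h$ and $r$. For short histories, we determine the order of the calibration size needed for a bounded band. If the innovation law is also unrestricted, valid bands are unbounded with probability at least the coverage level.

## 1 INTRODUCTION

A personal prediction band uses data from two sources. The subject's own history sets its center, and repeated randomized visits from other subjects calibrate its width. Anonymous (2026) builds such a band for a latent treatment-effect curve by enclosing each unobserved calibration curve in a recovery set. Its coverage is averaged over the new subject's history. A person who receives the band has already seen that history, and may have been selected because of it. Section 4 shows that, in that paper's heavy-tailed design, its full-center band has coverage arbitrarily close to zero at some histories.

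We ask whether recovery visits can calibrate the band for the observed history, and how much history such a band can use. Table 1 summarizes the answers.

Table 1: History-conditional coverage at level $1-\gamma$ for every random-effect law. The quantity $\bar L$, defined in (2), measures how typical the history is.

| Innovations | History | Result |
|---|---|---|
| Gaussian, common variance | Any | Explicit finite-sample band (Theorem 1) |
| Gaussian, common variance | Determines the curve | Optimal width of order $h^{-1/2}+\{r\log(1+m^{2/d}/r)\}^{-1/2}$ (Theorem 2) |
| Gaussian, common variance | Too short to determine the curve | A bounded band needs $m$ of order $1/(\gamma\bar L)$ (Proposition 2) |
| Gaussian, personal variances | Too short to determine the curve | A bounded band needs a nonzero history residual (Proposition 3) |
| Unknown law | Nonempty | Valid bands are usually unbounded (Proposition 4) |

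Distribution-free conditional prediction is generally uninformative (Vovk, 2012; Lei and Wasserman, 2014). Here the unknown law affects the history only through the latent coefficients and a known form of likelihood. If the calibration coefficients and noise variance were known, weighting by that likelihood would suffice. This would be weighted conformal prediction (Tibshirani et al., 2019), with the history playing the role of the random perturbation in Hore and Barber (2025).

In our setting both the weights and the scores are unobserved, and estimating them from the same visits makes their errors dependent. Lemma 1 resolves this dependence exactly. Its weight belongs to the classical family of unbiased normal-density estimators (Ghurye and Olkin, 1969). We pair it with a modified label whose weighted law is again that of a Gaussian regression. The last step, from noisy to latent scores, uses the multiplicative error argument of Medarametla and Candès (2021) and Guille-Escuret and Ndiaye (2024).

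Other latent-variable methods give different guarantees. Armstrong et al. (2022) and Zheng et al. (2026) control average or marginal coverage. Qiu et al. (2018) treat partly specified priors. Xie (2026) estimates scalar posterior quantiles and studies how fast the conditional coverage error vanishes. The closest finite-sample approach is the $F$-localization of Ignatiadis and Wager (2022), which bounds posterior functionals by optimizing over a confidence set of priors. With a known likelihood it could be inverted to give a conditionally valid set. To our knowledge, these works give neither an explicit rank rule with unknown variance nor the optimal width or calibration size of such a set. Our width bounds build on deconvolution kernels and oscillating alternatives (Stefanski and Carroll, 1990; Fan, 1991).

## 2 TARGETS AND METHODS

### 2.1 Model and inferential target

We use the exact-dictionary recovery model of Anonymous (2026, Appendix C.2). A visit with treatment $A\in\{0,1\}$ and covariate $U$ has outcome

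$$Y=x^\top\beta+\sigma\varepsilon,\qquad x=\{(1-A)v(U)^\top,\;Av(U)^\top\}^\top\in\mathbb R^D. \tag{1}$$

The vector $\beta$ stacks the subject's coefficients in both arms. The latent effect curve is $\tau_\beta(u)=\ell(u)^\top\beta$, where $\ell(u)=\{-v(u)^\top,v(u)^\top\}^\top$. The domain $\mathcal U$ is compact and $v$ is continuous. We condition throughout on any independent fitting sample, and write $\|z\|_V^2=z^\top Vz$.

**Assumption 1 (Sampling).**

1. The coefficients $\beta_1,\dots,\beta_{m+1}$ are i.i.d. from an arbitrary law $G$. The innovations are i.i.d. $N(0,1)$ and independent of them. The scale $\sigma>0$ is unknown.
2. Calibration subject $i\le m$ has a recovery design $W_i\in\mathbb R^{R\times D}$ and outcomes $Y_i$, with $\nu=R-D\ge2$. The designs are i.i.d. and independent of all coefficients and innovations.
3. The new subject has a history $H=(X,y)$ of $n$ visits. Each design row, and the decision to stop, depends only on that subject's earlier records and on independent randomization.

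Let $J=X^\top X$ and let $b_H$ be a least-squares solution for the history. Define

$$\Delta_H(b)=\|b-b_H\|_J^2,\qquad L_H(b)=e^{-\Delta_H(b)/(2\sigma^2)},\qquad \bar L=\int L_H\,dG. \tag{2}$$

The design and stopping rules contribute likelihood factors free of $\beta_{m+1}$. Hence the law of $\beta_{m+1}$, given $H$ and the calibration data, is $dG_H=L_H\,dG/\bar L$.

A band assigns a closed interval $\mathcal C(u)$ to each $u$, possibly at random. It is **valid at $H$** if

$$\mathbb E\,G_H\{b:\tau_b(u)\in\mathcal C(u)\ \forall u\in\mathcal U\}\ge1-\gamma\qquad\text{for every }(G,\sigma). \tag{3}$$

The left side is the coverage probability conditional on $H$. It averages over the calibration sample. From now on $H$ is fixed.

### 2.2 Calibration by history subtraction

Put $V_i=W_i^\top W_i$. When $V_i$ is invertible, let $\widetilde\beta_i$ and $S_i$ be the least-squares estimate and residual sum of squares. When $V_i\succ J$, the criterion $\|Y_i-W_ib\|^2-\Delta_H(b)$ has minimizer and minimum

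$$\check\beta_i=(V_i-J)^{-1}(V_i\widetilde\beta_i-Jb_H),\qquad \check S_i=\|Y_i-W_i\check\beta_i\|^2-\Delta_H(\check\beta_i). \tag{4}$$

This treats the new subject's history as though it were part of subject $i$'s recovery block, and removes it. Give subject $i$ the weight

$$w_i=(\check S_i/S_i)^{\nu/2-1}\,\mathbf 1\{V_i\succ J,\ \check S_i>0\}. \tag{5}$$

Let $c(u)$ and $s(u)>0$ be any continuous center and scale computed from $H$ and the fitting sample, such as an FPCA predictor and its standard deviation. The oracle score is $T(b)=\max_u|\tau_b(u)-c(u)|/s(u)$. Fix $\eta\in(0,1/2]$ and set

$$T_i^+=\max_{u\in\mathcal U}\frac{|\ell(u)^\top\check\beta_i-c(u)|+t_{\nu,1-\eta}\,(\check S_i/\nu)^{1/2}\,\|\ell(u)\|_{(V_i-J)^{-1}}}{s(u)}, \tag{6}$$

where $t_{\nu,1-\eta}$ is a Student quantile. Put $T_i^+=0$ if $w_i=0$. With $\alpha=(1-\eta)\gamma$ and $\inf\varnothing=\infty$, report

$$\widehat q=\inf\Big\{t\ge0:\ 1+\sum_{i=1}^m w_i\mathbf 1\{T_i^+>t\}\le\alpha\Big(1+\sum_{i=1}^m w_i\Big)\Big\},\qquad \mathcal C^{\rm sub}(u)=[c(u)\pm\widehat q\,s(u)]. \tag{7}$$

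The construction estimates neither $G$ nor a pooled variance.

### 2.3 Bands for long histories

Subtraction gives an infinite band once the history is more informative than every recovery block. A second construction covers that range. Fix $M\ge1$ and suppose that, for some $r,h\ge1$,

$$hI\preceq J\preceq MhI,\qquad V_1\preceq MrI\ \text{a.s.},\qquad \mathbb P(V_1\succeq rI)\ge\tfrac12. \tag{8}$$

For stable designs, $h$ and $r$ are proportional to the numbers of visits. The construction tests whether $G$ has enough mass near $b_H$ to keep the posterior there. Its constants $K,K',C_1,c_0$ depend only on $(D,M,\gamma)$ and are fixed in Appendix B.

Choose an even Schwartz probability density $\psi_0$ on $\mathbb R^D$ with compactly supported Fourier transform. Define

$$\psi=\psi_0*e^{-\|\cdot\|^2/(16M^2)},\qquad F(x)=(1-\|x\|^2/K^2)\psi(x),\qquad \widehat{F_\Sigma}(\omega)=\widehat F(\omega)e^{\omega^\top\Sigma\omega/2}.$$

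Then $\mathbb EF_\Sigma(x+Z)=F(x)$ for $Z\sim N(0,\Sigma)$.

Project each $Y_i$ on a unit vector that depends only on $W_i$ and is orthogonal to its columns. These $m$ projections are i.i.d. $N(0,\sigma^2)$ and independent of all the $(W_i,W_i^\top Y_i)$. Let $\mathcal I$ be their equal-tailed chi-square interval for $\sigma^2$ at level $1-\gamma/3$. At scale $\delta$, put

$$\Phi_i=\mathbf 1\{V_i\succeq rI\}\min_{\varsigma\in\mathcal I}F_{\varsigma V_i^{-1}/\delta^2}\Big(\frac{\widetilde\beta_i-b_H}{\delta}\Big),\qquad B_\delta=C_1e^{C_1/(r\delta^2)},\qquad \lambda=c_0/B_\delta^2.$$

Accept $\delta$ if $\sum_i(\lambda\Phi_i-\lambda^2\Phi_i^2)\ge\log(3/\gamma)$. Examine $\delta=1,\frac12,\frac14,\dots$ while $\delta\ge h^{-1/2}$, and stop at the first rejection. With $\widehat\delta$ the last accepted scale, report

$$\mathcal C^{\rm long}(u)=[\ell(u)^\top b_H\pm K'\widehat\delta\,\|\ell(u)\|]. \tag{9}$$

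Report the real line if no scale is accepted or if $\max\mathcal I>4M^2$.

## 3 COVERAGE GUARANTEES

Write $P_{V,\beta}$ for the law $N(\beta,\sigma^2V^{-1})\otimes\sigma^2\chi^2_\nu$. Set $\kappa(V)=\{\det(V-J)/\det V\}^{1/2}$ if $V\succ J$, and $\kappa(V)=0$ otherwise. Put $\bar\kappa=\mathbb E\kappa(V_1)$.

**Lemma 1 (Subtraction identity).** *We have $0\le w_i\le1$. On $\{V_i\succ J\}$, every measurable $f\ge0$ satisfies*

$$\mathbb E\{w_if(\check\beta_i,\check S_i)\mid\beta_i,W_i\}=\kappa(V_i)\,L_H(\beta_i)\int f\,dP_{V_i-J,\,\beta_i}. \tag{10}$$

*Proof.* Drop the index $i$. Completing the square in (4) gives, for every $b$,

$$S+\|b-\widetilde\beta\|_V^2=\check S+\|b-\check\beta\|_{V-J}^2+\Delta_H(b). \tag{11}$$

Taking $b=\widetilde\beta$ shows that $\check S\le S$, so $w\le1$. The pair $(\widetilde\beta,S)$ has density

$$p_V(\widetilde\beta,S)=k_{D,\nu}\,\sigma^{-D-\nu}(\det V)^{1/2}S^{\nu/2-1}\exp\Big\{-\frac{S+\|\beta-\widetilde\beta\|_V^2}{2\sigma^2}\Big\},\qquad S>0.$$

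By (11) at $b=\beta$, on $\{\check S>0\}$,

$$w\,p_V(\widetilde\beta,S)=\kappa(V)^{-1}L_H(\beta)\,p_{V-J}(\check\beta,\check S).$$

The map $(\widetilde\beta,S)\mapsto(\check\beta,\check S)$ is a triangular bijection of $\mathbb R^{D+1}$ with Jacobian $\kappa(V)^{-2}$. The preimage of $\{\check S>0\}$ lies in $\{S>0\}$. Changing variables proves (10). □

Under the weights, $\beta_i$ therefore has law $G_H$, and $(\check\beta_i,\check S_i)$ is an ordinary regression summary of it.

**Theorem 1 (History-conditional conformal band).** *Under Assumption 1, the band (7) is valid at every history.*

*Proof.* If $\bar\kappa=0$, the band is the real line. Assume $\bar\kappa>0$.

Fix $\beta$, and choose a point $u^*$ and a sign attaining $T(\beta)$. Under $P_{V-J,\beta}$, the signed, studentized error of $\ell(u^*)^\top\check\beta$ has the $t_\nu$ law. Thus $T^+\ge T(\beta)$ with probability at least $1-\eta$. This also holds if $\ell(u^*)=0$. Since $V_1$ and $\beta_1$ are independent, Lemma 1 gives, for every fixed $t$,

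$$\mathbb Ew_1=\bar\kappa\bar L,\qquad \mathbb E[w_1\mathbf 1\{T_1^+>t\}]\ge(1-\eta)\,\bar\kappa\bar L\,G_H(T>t). \tag{12}$$

Append an independent calibration record with index $0$. Let $q^*$ be the smallest $t\ge0$ such that

$$\sum_{i=0}^m w_i(\mathbf 1\{T_i^+>t\}-\alpha)\le0.$$

The term with index $0$ is at most $1-\alpha$, so $q^*\le\widehat q$. The cutoff $q^*$ is symmetric in the $m+1$ records. The summands at $q^*$ therefore share one expectation, which is nonpositive. Hence $\mathbb E[w_0\mathbf 1\{T_0^+>\widehat q\}]\le\alpha\bar\kappa\bar L$. Record $0$ is independent of $\widehat q$, so (12) gives

$$\mathbb E\,G_H(T>\widehat q)\le\alpha/(1-\eta)=\gamma.$$

The event $T\le\widehat q$ is simultaneous coverage. □

For the width result, fix $d\in\{1,\dots,D\}$ and put

$$\rho=\{r\log(1+m^{2/d}/r)\}^{-1/2}.$$

Write $\mathbb B(z,\delta)$ for a closed ball. Call $(G,\sigma)$ *regular at $H$* if $\sigma\le M$ and

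$$\sup_zG\{\mathbb B(z,\delta)\}\le M\delta^d,\qquad G\{\mathbb B(b_H,M\delta)\}\ge\delta^d/M\qquad(h^{-1/2}\le\delta\le1). \tag{13}$$

For large $M$, this holds for Gaussian and elliptical-$t$ laws of rank $d$ whenever $b_H$ is bounded and within $O(h^{-1/2})$ of the support. Regularity affects only the width, and is not needed for coverage.

**Theorem 2 (Optimal width).** *Suppose Assumption 1 and (8) hold, and fix $\epsilon\in(0,1)$.*

*(a) The band (9), which does not use $d$, is valid at $H$. There are constants $C,m_0$, depending only on $(D,M,\gamma,\epsilon)$, such that for $m\ge m_0$ and every regular $(G,\sigma)$,*

$$\mathbb P\{|\mathcal C^{\rm long}(u)|\le C\|\ell(u)\|(h^{-1/2}+\rho)\ \ \forall u\}\ge1-\epsilon.$$

*(b) Let $G$ be Gaussian of rank $d$, with $\operatorname{Var}_G\tau_\beta(u_0)>0$, and let $\|b_H\|\le M$. Under $(G,\sigma)$, every band valid at $H$ satisfies*

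$$\mathbb P\{|\mathcal C(u_0)|\ge c\,(h^{-1/2}+\rho)\}\ge1-2\gamma-\epsilon,$$

*where $c>0$ does not depend on $m,r,h$ or $H$. This remains true if $\sigma$ is known.*

Appendix B gives the proof. The lower bound moves the mass near $b_H$ onto either of two shifted lattices. The calibration data cannot detect the change, but a long history concentrates the two posteriors on different values.

History thus stops improving the order of the width at

$$h^*=r\log(1+m^{2/d}/r).$$

This is of order $r\log m$ when $r\le m^{1/d}$, and of order $m^{2/d}$ when $r\ge m^{2/d}$. Marginal coverage has no such limit. For an exogenous history, the subject's own Scheffé band has width of order $h^{-1/2}$ without any calibration sample.

### 3.1 Guarantees and limits for the subtraction band

Proofs for this subsection are in Appendix A.

**Proposition 1 (Oracle limit).** *Fix $G,\sigma,H,c,s$, and suppose $T$ has a unique $(1-\gamma)$-quantile $q_H$ under $G_H$. Let $m,r\to\infty$ and $\eta\to0$, with $\mathbb P(V_1\succeq rI)\to1$ and $t_{\nu,1-\eta}^2/r\to0$. Then $\widehat q\to q_H$ in probability.*

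Call $u_0$ *undetermined* if $\ell(u_0)$ is outside the row space of $X$.

**Proposition 2 (Calibration size).**

*(a) If $m\bar\kappa\bar L\ge2/\alpha$, then $\mathbb P(\widehat q=\infty)\le e^{-m\bar\kappa\bar L/8}$.*

*(b) If $u_0$ is undetermined, every band valid at $H$ satisfies, for every $(G,\sigma)$,*

$$\mathbb P\{\mathcal C(u_0)\text{ is bounded}\}\le e\gamma(1+m\bar L).$$

For $\gamma\le1/(4e)$, boundedness with probability one half therefore requires $m\ge1/(4e\gamma\bar L)$. If $\mathbb P(V_1\succ2J)\ge1/2$, then $\bar\kappa\ge2^{-1-D/2}$, and subtraction attains this order at each $G$ and $H$.

**Proposition 3 (Personal variances).** *Let $(\beta_i,\sigma_i)$ be i.i.d. from an arbitrary joint law. Suppose $n\ge1$, and put $S_H=\|y-Xb_H\|^2$.*

*(a) Suppose $S_H>0$ and $\nu\ge n+2$. Replace $\Delta_H$ by $\Delta_H+S_H$ in (4), the power in (5) by $S_H^{n/2}\check S_i^{(\nu-n)/2-1}S_i^{1-\nu/2}$, and $\nu$ by $\nu-n$ in (6). Then (7) is valid at $H$ in this larger model.*

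*(b) Suppose $S_H=0$ and $u_0$ is undetermined. Under every law in Assumption 1, any band valid in the larger model is unbounded at $u_0$ with probability at least $1-\gamma$.*

**Proposition 4 (Unknown innovation law).** *Suppose a band is valid at a nonempty history for every $G$ and every smooth, positive, symmetric innovation density. Let $x_1^\top$ be the first row of $X$, and let $\ell(u_0)\ne0$. Under Gaussian innovations and any $G$ for which $x_1^\top\beta$ has no atoms, $\mathcal C(u_0)$ is unbounded with probability at least $1-\gamma$.*

## 4 EXAMPLES

We evaluate the results analytically in the end-to-end design of Anonymous (2026). It has $D=8$, $d=4$ and $\sigma=.35$. Write $\mu$ and $\Gamma$ for the mean and covariance of $\beta$.

### 4.1 Heavy-tailed effects

Under the elliptical-$t_5$ law, $\beta=\mu+\Xi^{1/2}\Gamma^{1/2}Z$, where $Z$ is standard normal and $\Xi$ has positive density on $(0,\infty)$. Fix $u_0$ and a generic two-visit design. Then $X\Gamma X^\top\succ0$, and $X\beta$ does not determine $\tau_\beta(u_0)$. Given $(\Xi,y)$, that effect is Gaussian with variance at least $v_0\Xi$ for some $v_0>0$.

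Given $\Xi$, the history has covariance $\sigma^2I+\Xi X\Gamma X^\top$. As $\|y\|\to\infty$, its density on $\{\Xi\le k\}$ becomes negligible relative to its density on $\{2k\le\Xi\le3k\}$. Thus $\mathbb P(\Xi\le k\mid y)\to0$ for every $k$. Intervals of fixed length consequently have posterior probability tending to zero, wherever they are centered.

The width of the full-center recovery-set band does not depend on $y$. Whenever its cutoff is finite, its conditional coverage therefore tends to zero. The band (7) retains coverage $1-\gamma$.

### 4.2 Calibration size

For Gaussian effects and two visits, a Gaussian integral gives

$$\bar L=\det(I_2+X\Gamma X^\top/\sigma^2)^{-1/2}\,U_0,$$

where $U_0$ is uniform on $(0,1)$ given $X$. In this design $\mathbb E\operatorname{tr}(X\Gamma X^\top)=1$. The arithmetic–geometric mean inequality bounds the expected square root of the determinant by $1+1/(2\sigma^2)<5.1$. The fraction of histories with $m\bar L<z$ is therefore at most $5.1z/m$.

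A finite 95% band needs total weight of about 20. At $z=20$, the bound is about $.26$ for $m=399$ and $.026$ for $m=4000$, before allowing for $\bar\kappa$. For long histories $\rho\ge m^{-1/4}$, however many recovery visits are collected.

## 5 DISCUSSION

Recovery visits supply both a noisy label and a measure of how well each calibration subject explains the new history. Together these give finite-sample conditional coverage without a model for the random effects. The calibration size then matters in a way it does not for marginal coverage. It determines which short histories admit a bounded band and how much of a long history can be used.

The results require an exact dictionary, exogenous recovery designs and Gaussian innovations. Proposition 4 shows that some restriction on the innovations is necessary. Covariates may not reveal the latent coefficients except through outcomes, and the stopping rule may not inspect the calibration sample. The band (9) establishes the optimal rate, but its constants are not tuned for practice.

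## REPRODUCIBILITY STATEMENT

No simulations or data analyses were run. All numerical values follow from the displayed formulas. The remaining proofs appear in Appendices A and B.

## A PROOFS FOR THE SUBTRACTION BAND AND ITS LIMITS

*Proof of Proposition 1.* We have $\kappa(V_1)\to1$ in probability. Under $P_{V-J,\beta}$ with $V\succeq rI$ and $r>\|J\|$,

$$|T^+-T(\beta)|\le\max_u\frac{\|\ell(u)\|}{s(u)}\Big\{\|\check\beta-\beta\|+t_{\nu,1-\eta}\Big(\frac{\check S/\nu}{r-\|J\|}\Big)^{1/2}\Big\}.$$

The right side tends to zero in probability, uniformly in $\beta$ and $V$. By Lemma 1, at every continuity point $t$ of the posterior law of $T$,

$$\mathbb E[w_1(\mathbf 1\{T_1^+>t\}-\alpha)]\to\bar L\{G_H(T>t)-\gamma\}.$$

The summands are bounded, so their sample average has the same limit in probability. The limit is positive for $t<q_H$ and negative for $t>q_H$. Monotonicity in $t$ completes the proof. □

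*Proof of Proposition 2.* The cutoff is finite exactly when $\sum_iw_i\ge1/\alpha-1$. The weights are independent, lie in $[0,1]$, and have total mean $m\bar\kappa\bar L$. The multiplicative Chernoff bound at half the mean gives (a).

For (b), choose $z$ with $Xz=0$ and $\ell(u_0)^\top z=1$. Put $b_k=b_H+kz$, so that $L_H(b_k)=1$. Let $G_k$ mix $G$, with weight $m/(m+1)$, and a point mass at $b_k$. Its posterior gives $b_k$ mass at least $1/(1+m\bar L)$. Its calibration law dominates $\{m/(m+1)\}^m\ge1/e$ times the calibration law under $G$. Validity under $G_k$ therefore implies

$$\mathbb P_G\{\tau_{b_k}(u_0)\notin\mathcal C(u_0)\}\le e\gamma(1+m\bar L).$$

A bounded interval excludes $\tau_{b_k}(u_0)$ for all large $k$. Fatou's lemma gives (b). □

*Proof of Proposition 3.* Identity (11) holds with $\Delta_H(b)+S_H=\|y-Xb\|^2$ in place of $\Delta_H(b)$. Thus $\check S\le S-S_H$, and on $\{\check S>0\}$ the new weight is at most $(S_H/S)^{n/2}\le1$.

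Repeat the change of variables in Lemma 1, conditionally on $(\beta_i,\sigma_i)$. The resulting law has $\nu-n$ degrees of freedom. Comparing normalizing constants, the multiplying factor is

$$\text{const}\cdot\kappa(V_i)\,\sigma_i^{-n}\exp\{-\|y-X\beta_i\|^2/(2\sigma_i^2)\},$$

where the constant is free of $(\beta_i,\sigma_i,V_i)$. As a function of $(\beta_i,\sigma_i)$, this is proportional to the history likelihood. The proof of Theorem 1 now gives (a).

For (b), take $b_k$ as above, so that $Xb_k=y$. Contaminate the given law with mass $\epsilon$ at $(b_k,\sigma_*)$. The likelihood there is proportional to $\sigma_*^{-n}$, so its posterior mass tends to one as $\sigma_*\to0$. The calibration law dominates $(1-\epsilon)^m$ times the original. Hence

$$(1-\epsilon)^m\,\mathbb P\{\tau_{b_k}(u_0)\notin\mathcal C(u_0)\}\le\gamma.$$

Let $\epsilon\to0$ and apply Fatou's lemma in $k$. □

*Proof of Proposition 4.* Let $\phi_a$ be the $N(0,a^2)$ density. Fix $b^*$ and put $z_j=y_j-x_j^\top b^*$. Contaminate $G$ with mass $\epsilon$ at $b^*$, and use the innovation density

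$$f_a(z)=(1-\epsilon)\phi_\sigma(z)+\frac{\epsilon}{2n}\sum_{j=1}^n\{\phi_a(z-z_j)+\phi_a(z+z_j)\}.$$

As $a\to0$, the scaled likelihood $a^n\prod_jf_a(y_j-x_j^\top b)$ is uniformly bounded, and it stays bounded away from zero at $b^*$. It tends to zero for $G$-almost every $b$, because $y_1-x_1^\top b$ almost surely avoids every $\pm z_j$. By dominated convergence, the posterior mass at $b^*$ tends to one.

The calibration law dominates $(1-\epsilon)^{m(R+1)}$ times the Gaussian one. Letting $a\to0$ and then $\epsilon\to0$ gives $\mathbb P\{\tau_{b^*}(u_0)\notin\mathcal C(u_0)\}\le\gamma$. Send $\tau_{b^*}(u_0)$ to infinity and apply Fatou's lemma. □

## B PROOF OF THE OPTIMAL-WIDTH THEOREM

Put $g=m^{2/d}/r$. Since $\sqrt{1+g}\le g/\log(1+g)\le1+g$ and $r\ge1$,

$$(1+g)^{d/4}\le m\rho^d\le(1+g)^{d/2},\qquad \frac1{r\rho^2}=\log(1+g),\qquad \rho^{-2}\ge\log(1+m^{2/d}). \tag{14}$$

Unnumbered constants $c,C$ may change from line to line.

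### B.1 Validity

Evenness of $\psi_0$ and the inequality $\cosh\ge1$ give

$$c_\psi e^{-\|x\|^2/(16M^2)}\le\psi(x)\le1$$

for some $c_\psi>0$. The transform $\widehat F$ is smooth and compactly supported. Integrating by parts $D+1$ times, we can choose $C_1\ge1$ so that

$$|F_{\varsigma\Sigma}(x)|+|\partial_\varsigma F_{\varsigma\Sigma}(x)|\le B_\delta(1+\|x\|)^{-D-1} \tag{15}$$

whenever $0\preceq\Sigma\preceq I/(r\delta^2)$ and $0\le\varsigma\le4M^2$. We will take $c_0\le1/2$, so that $|\lambda\Phi_i|\le1/2$ when $\max\mathcal I\le4M^2$.

Let $\mu_\delta$ be the law of $(\beta-b_H)/\delta$ under $G$. Call a candidate scale *good* if $\int F\,d\mu_\delta>0$, and *bad* otherwise.

**Lemma 2 (Good scales localize the posterior).** *There is $K'$, depending only on $(D,M,K,\gamma)$, such that $G_H\{\|b-b_H\|>K'\delta\}\le\gamma/3$ whenever $\sigma\le2M$ and $\delta\ge h^{-1/2}$ is good.*

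*Proof.* Put $\Psi=\int\psi\,d\mu_\delta$. Goodness means $\int\|x\|^2\psi\,d\mu_\delta<K^2\Psi$. Markov's inequality and $\psi\le1$ give $\mu_\delta\{\|x\|\le2K\}\ge3\Psi/4$.

Let $a=h\delta^2/\sigma^2\ge1/(4M^2)$. By (8), the likelihood at $b_H+\delta x$ lies between $e^{-Ma\|x\|^2/2}$ and $e^{-a\|x\|^2/2}$. Hence $\bar L\ge\frac34\Psi e^{-2MaK^2}$. For $\|x\|>K'$, the likelihood is at most $e^{-aK'^2/4}\psi(x)/c_\psi$. The posterior tail is therefore at most

$$\frac4{3c_\psi}\exp\{-a(K'^2/4-2MK^2)\}.$$

This is at most $\gamma/3$ for large $K'$, uniformly in $a\ge1/(4M^2)$. □

Condition on $\mathcal I$, and suppose $\sigma^2\in\mathcal I\subset[0,4M^2]$. The $\Phi_i$ are then i.i.d. At a bad scale,

$$\mathbb E\Phi_i\le\mathbb P(V_1\succeq rI)\int F\,d\mu_\delta\le0.$$

Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, Markov's inequality shows that a bad scale is accepted with probability at most $\gamma/3$. Reporting any bad scale requires accepting the largest bad scale, which is nonrandom.

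Miscoverage thus requires $\sigma^2\notin\mathcal I$, a reported bad scale, or the posterior tail event of Lemma 2. Each contributes at most $\gamma/3$. This proves validity for every $(G,\sigma)$.

### B.2 Upper bound

Assume (13). Every unit ball has $\mu_\delta$-mass at most $M\delta^d$. The same holds for the law of $(\widetilde\beta_i-b_H)/\delta$ given an invertible $V_i$, because that law is a convolution of $\mu_\delta$. Covering $\mathbb R^D$ by unit balls shows that $(1+\|x\|)^{-D-1}$ and $\|x\|^2\psi(x)$ have integrals at most $C\delta^d$ under either law.

The second condition in (13) gives $\Psi\ge8c_2\delta^d$, where $c_2=c_\psi e^{-1/16}/(8M)$. Fix $K$ so large that $\int F\,d\mu_\delta\ge4c_2\delta^d$.

For large $m$, with probability at least $1-\epsilon/2$, the interval $\mathcal I$ lies in $[0,4M^2]$ and all its points are within $C_\epsilon m^{-1/2}$ of $\sigma^2$. Condition on such an interval. If $B_\delta m^{-1/2}$ is below a small constant depending on $\epsilon$, then (15) gives

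$$\mathbb E\Phi_i\ge\tfrac12\big(4c_2-CC_\epsilon B_\delta m^{-1/2}\big)\delta^d\ge c_2\delta^d,\qquad \mathbb E\Phi_i^2\le C_2B_\delta^2\delta^d.$$

Fix $c_0=\min\{1/2,\,c_2/(2C_2)\}$. The test statistic has mean at least

$$N_\delta=\frac{c_0c_2\,m\delta^d}{2B_\delta^2}$$

and variance at most $9N_\delta/4$. If $N_\delta\ge2\log(3/\gamma)$, Chebyshev's inequality bounds the rejection probability by $9/N_\delta$.

Let $A_*\ge(8C_1)^{1/2}$. For $A_*\rho\le\delta\le1$, (14) gives

$$\frac m{B_\delta^2}\ge\frac{m\delta^d}{B_\delta^2}\ge\frac{A_*^d}{C_1^2}(1+g)^{d/4-2C_1/A_*^2}\ge\frac{A_*}{C_1^2}.$$

For large $A_*$, both preceding requirements therefore hold at every candidate scale $\delta\ge A_*\rho$. Also, $N_\delta$ at least doubles when $\delta$ doubles. The rejection probabilities at these scales sum to at most $C/A_*\le\epsilon/2$.

By (14), $A_*\rho\le1$ for $m\ge m_0$. Thus $\widehat\delta\le2\max(A_*\rho,h^{-1/2})$ with probability at least $1-\epsilon$. This proves Theorem 2(a). □

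### B.3 Lower bound

**Coordinates.** Let $b_0$ minimize $\Delta_H$ on the affine support of $G$, and let $\mu$ be the mean of $G$. By (8), $\|b_0-b_H\|\le\sqrt M\|\mu-b_H\|$, so $b_0$ is bounded. Identify the support isometrically with $\mathbb R^d$, with origin $b_0$ and first axis $e_1$ along the projection of $\ell(u_0)$. Write $x=(x_1,x_\perp)$. Then

$$\tau_x(u_0)=\tau_0+\ell_0x_1,\qquad L_H(x)\propto e^{-x^\top J_0x/(2\sigma^2)},\qquad hI\preceq J_0\preceq MhI,$$

where $\ell_0>0$ is fixed. In these coordinates $G$ has bounded mean and a covariance $\Gamma_0$ with fixed positive eigenvalues.

**The history term.** Under $G$, the posterior of $x_1$ is Gaussian with variance at least $c/h$. Intervals for $\tau_x(u_0)$ shorter than $c\epsilon h^{-1/2}$ have posterior mass at most $\epsilon$. Validity gives

$$\mathbb P\{|\mathcal C(u_0)|\ge c\epsilon h^{-1/2}\}\ge1-\gamma-\epsilon. \tag{16}$$

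**Two alternatives.** Put

$$c_1^2=\min\Big\{\frac{\sigma^2}M,\frac{\lambda_{\min}(\Gamma_0)}2\Big\},\quad s_1=\frac{c_1}{\sqrt r},\quad \delta=\frac\rho{A_*},\quad s=\max(s_1,\delta),\quad Q=\frac s\delta,\quad \theta=\frac1{8\sqrt M}.$$

Here $A_*$ is a new large constant. By (14), we may assume $s\le c_1$. The constants $c,C$ in (17)–(19) do not depend on $A_*$.

Under $G$, write $\beta=\xi+sZe_1$, with $Z$ standard normal and independent of the Gaussian vector $\xi$. The covariance of $\xi$ lies between $\Gamma_0/2$ and $\Gamma_0$. Its density is at most $C$ everywhere and at least $c$ on $\mathbb B(0,c_1)$.

For the lattices $\Lambda_\pm=\pm\theta\delta+\delta\mathbb Z$, put $\Theta_a(z)=\delta\sum_{t\in\Lambda_\pm}\phi_a(t-z)$. Poisson summation gives

$$|\Theta_a(z)-1|\le2\sum_{k\ge1}e^{-2\pi^2k^2a^2/\delta^2}\le3e^{-\pi^2Q^2}<\tfrac12\qquad(a\ge s/\sqrt2). \tag{17}$$

Let $E=\{\|\xi\|\le\delta(1+Q^2)\}$. Define $G_\pm$ by modifying $\beta$ as follows.

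- On $E$, keep $\xi_\perp$ and draw the first coordinate $t\in\Lambda_\pm$ with probability $\delta\phi_s(t-\xi_1)/\Theta_s(\xi_1)$.
- Off $E$, keep $\beta$ unless $\|\beta\|\le\delta$. In that case move it to $\pm\theta\delta e_1$.

The last move requires $|Z|>Q$. Conditioning on $Z$ shows that its probability is at most $C\delta^de^{-Q^2/2}$.

**The calibration laws are close.** A recovery record can be generated from $\beta^\circ=\beta+s_1Z'e_1$, where $Z'$ is a new standard normal. View $\beta^\circ$ and $e_1$ in $\mathbb R^D$, draw $W$, and return

$$W\beta^\circ+N(0,\ \sigma^2I-s_1^2We_1e_1^\top W^\top).$$

The covariance is positive semidefinite by (8). It therefore suffices to compare the laws of $\beta^\circ$.

Suppose $s=s_1$, and condition on $\xi$ in $E$. Under $G$, the first coordinate of $\beta^\circ$ has density $\phi_{\sqrt2s}(z-\xi_1)$. Under $G_\pm$, this density is multiplied by

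$$\Theta_{s/\sqrt2}\{(z+\xi_1)/2\}\big/\Theta_s(\xi_1).$$

By (17), the conditional total variation distance is at most $Ce^{-\pi^2Q^2}$. If $s>s_1$, then $Q=1$ and the same bound holds trivially.

We have $\mathbb P(E)\le C\delta^d(1+Q^2)^d$ and $Q^2\ge c_1^2A_*^2\log(1+g)$. Including the moved mass and summing over subjects, the total variation distance between the calibration laws under $G$ and $G_\pm$ is at most

$$Cm\delta^de^{-Q^2/2}\le CA_*^{-d}(1+g)^{(d-c_1^2A_*^2)/2}\le\epsilon/4, \tag{18}$$

once $A_*$ is fixed large enough.

**The posteriors are separated.** Let $\Pi_\pm=\{x_1=\pm\theta\delta\}$. The laws $G_\pm$ have three properties.

1. They put no mass in $\mathbb B(0,\delta/2)\setminus\Pi_\pm$.
2. For integers $k\ge1$, they give $\mathbb B(0,k\delta)$ mass at most $C(k\delta)^d$. Indeed, by (17), each lattice hyperplane carries a $(d-1)$-dimensional density at most $C\delta$. The unmodified part has bounded density, and the moved mass is at most $C\delta^d$.
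3. They give $\Pi_\pm\cap\{\|x_\perp\|\le\theta\delta\}$ mass at least $c\delta^d$. To see this, restrict to $|\xi_1\mp\theta\delta|\le s/2$ and $\|\xi_\perp\|\le\theta\delta$. Then $\|\xi\|\le s$, so $E$ holds. This event has probability at least $cs\delta^{d-1}$, and on it the lattice point $\pm\theta\delta$ is drawn with probability at least $c\delta/s$.

Put $a=h\delta^2/\sigma^2$. On the set in property 3, the likelihood $e^{-x^\top J_0x/(2\sigma^2)}$ is at least $e^{-a/64}$. On the shell $k\delta/2\le\|x\|<(k+1)\delta/2$, it is at most $e^{-ak^2/8}$. Hence

$$(G_\pm)_H(\Pi_\pm^c)\le C\sum_{k\ge1}k^de^{-a(k^2/8-1/64)}\le\epsilon/4 \tag{19}$$

whenever $a$ is at least a constant $a_*$.

**Conclusion.** Suppose $a\ge a_*$, and put $\tau_\pm=\tau_0\pm\ell_0\theta\delta$. Validity under $G_\pm$ and (19) imply

$$\mathbb P_{G_\pm}\{\tau_\pm\in\mathcal C(u_0)\}\ge1-\gamma-\epsilon/4.$$

By (18), under $G$ the interval contains both values with probability at least $1-2\gamma-\epsilon$. Its length is then at least $2\ell_0\theta\delta$. Since $\delta=\rho/A_*$ and $h\delta^2\ge a_*\sigma^2$, this is at least $c(h^{-1/2}+\rho)$.

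If $a<a_*$, then $\rho\le Ch^{-1/2}$, and (16) gives the claim. Every alternative used the same $\sigma$. This proves Theorem 2(b). □
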